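# When Initialization Cannot Be Improved: Dictionary Learning from Pairwise Independent Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Au-Yeung and Zanotti proposed learning a dictionary of $r$ atoms by clustering alone, in a noiseless model where the supports are mutually independent but the coefficient vectors are only pairwise independent. We prove worst-case lower bounds for this model that hold for every estimator, even one that is given the coefficients. For sparsity $C\log r\le s\le cr^{1/3}$ and dimension $Cs^2\log r\le d\le r$, a root mean square error of order $d^{-1/2}$ per atom is unavoidable until the number $n$ of signals is of order $rd$. This determines the minimax error, at constant confidence and over all dimensions, when the coefficients lie in $\{\pm1,\pm2\}$, are independent within each signal, and the coherence is at most $c/(s\log n)$. The error is of order $\sqrt{r/n}$ for $Crs^2\log^3r\le n\le cr^2$, where one round of cluster averaging attains it, and it is zero for $n\ge Cr^2$. In the general model, with $s$ and $d$ as above, approximating every atom with failure probability $O(r^{-2})$ takes $\Omega(r^3/s^2)$ signals. Hence no algorithm meets the $O(r^2\log r)$ guarantee stated for that model.

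**Keywords** Dictionary learning · Minimax lower bounds · Pairwise independence

## 1 Introduction and Motivation

In dictionary learning we observe $Y=DX$. The columns $a_1,\dots,a_r\in\mathbb R^d$ of $D$ are the atoms, the columns $x_1,\dots,x_n$ of $X$ are sparse, and the columns $y_k=Dx_k$ of $Y$ are the signals. Provable algorithms usually have two stages. An initialization groups the signals that share an atom and extracts one vector from each group. Alternating minimization then refines these vectors.

Au-Yeung and Zanotti (2020) argue that the second stage can sometimes be omitted, and state that $O(r^2\log r)$ signals suffice for the first. Their model has an unusual feature: the columns of $X$ need only be pairwise independent. An example shows what is at stake.

**Example 1** Let $D$ be orthogonal, and suppose that every $x_k$ is orthogonal to one vector $w\in\{\pm1\}^r$. Then $D$ and $D(I-2ww^T/r)$ produce the same signals from the same coefficients. For mutually independent columns, this coincidence disappears after $O(r\log r)$ signals. We will see that pairwise independent columns can sustain it for order $r^2$ signals.

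How much, then, can be gained by continuing past the initialization? We show that over a wide range of sample sizes, the worst-case gain is only a constant factor.

### 1.1 Main Contributions

Let $s$ be the sparsity. In (1) and (2) we assume $C\log r\le s\le cr^{1/3}$ and $Cs^2\log r\le d\le r$.

(1) For $r^{-2}\le\eta\le1/4$ and $n\le crd/\eta$, every estimator has root mean square error at least $1/(2\sqrt d)$ with probability greater than $\eta$ on some model (Theorem 1). Under a stronger coherence condition, which the hard instances satisfy once $d\ge Cs^2\log^3r$, cluster averaging matches this bound. For the class in Corollary 1, exact recovery takes $\Theta(r^2/\eta)$ signals.

(2) For $rs^2\le n\le r^4$, every estimator misses some atom by at least $1/5$ with probability at least $cr/(s^2n)$ on some model (Theorem 3). So the main theorem of Au-Yeung and Zanotti needs stronger hypotheses or more signals, whichever algorithm is used.

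(3) Their spiked signals have one dominant coefficient. Suppose that it is $h$ times the others, where $h\le s-1$ is an integer of order $\sqrt s$ with the parity of $s-1$. Then exact recovery from pairwise independent signals still needs $\Omega(r^2)$ of them, at small constant failure probability (Theorem 2).

### 1.2 Model Assumptions

We use the assumptions of Au-Yeung and Zanotti, with a fixed constant in (M5) and with the mean in (M4) taken given the support. Write $S_k$ for the support of $x_k$, and $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$.

(M1) $Y=DX$, where $D\in\mathbb R^{d\times r}$ and $d\le r$.

(M2) The atoms are unit vectors and $(2s-1)\mu<1$.

(M3) Any two columns of $X$ are independent. Given $S_k$, any two entries of $x_k$ are independent.

(M4) Given $S_k$, each non-zero entry of $x_k$ has mean zero and magnitude in $[\alpha,\beta]$.

(M5) $s^3\le r/200$.

(M6) The sets $S_k$ are mutually independent and uniform among the $s$-subsets of $[r]$.

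A dictionary and a law of $X$ with these properties form an *admissible model*. An *estimator* is a possibly randomized rule that returns $r$ vectors. In the lower bounds it sees both $X$ and $Y$. It is not told the joint law of the columns, which in Theorems 1 and 3 depends on $D$.

We measure error by
$$\mathrm{err}_2=\min\Big(\frac1r\sum_j\|\hat a_j-a_j\|^2\Big)^{1/2},\qquad \mathrm{err}_\infty=\min\max_j\|\hat a_j-a_j\|,$$
where the minima are over reorderings and sign changes of the $\hat a_j$. Both satisfy the triangle inequality.

The letters $C,c$ denote positive absolute constants that may change between occurrences, and $r$ is sufficiently large. Products of vectors are entrywise, and $\epsilon_T=\prod_{i\in T}\epsilon_i$. By (M2),
$$\|Dz\|^2\le\tfrac32\|z\|^2\quad\text{for every $s$-sparse }z.\tag{1}$$
If $J$ is the intersection of a fixed $s$-set with a uniform one, then
$$\mathbb P(|J|\ge j)\le (s^2/r)^j/j!,\qquad s^2/r\le r^{-1/3}.\tag{2}$$

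### 1.3 Related Work

Clustering initializations are due to Agarwal et al. (2013, 2014) and Arora et al. (2014). For mutually independent signals, refinement is very effective: the sample size of Arora et al. depends only logarithmically on the target accuracy. Our algorithm uses their common-neighbour tests and signed averages, together with the rounding idea of Agarwal et al. (2013). We claim no novelty for it, and include it to show that the lower bound is attained.

The earlier lower bounds that we know are of two kinds. Counting and coupon collecting give bounds of order at most $r\log r$; see Spielman et al. (2012) and Remark 1 of Au-Yeung and Zanotti (2020). Jung et al. (2016) bound the minimax risk under Gaussian noise, also by revealing information about $X$, but their bounds vanish with the noise. Ours hold without noise and exceed $r\log r$ by a power of $r$. Their last step is Le Cam's two-point argument (see Yu 1997).

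Benjamini et al. (2012) study how far limited independence can distort the probability of an event. We use a linear construction of pairwise independent variables in the manner of Joffe (1974). Lemma 1 is a relative of the realizability theorems of Kuna et al. (2007), whose small-density criterion bounds the rows of a correlation kernel in $L^1$. We need an $L^2$ criterion and prove it directly.

## 2 Initializing Dictionaries by One Round of Averaging

Put $L=ns/r$ and $g_{kl}=\langle y_k,y_l\rangle$. The following procedure runs in polynomial time. If a step cannot be carried out, it returns arbitrary unit vectors.

**Algorithm 1** Clustering and averaging.

1. Join $k\ne l$ when $|g_{kl}|>\alpha^2/2$.
2. For each pair of vertices, list the vertices adjacent to at least $L/2$ of the pair's common neighbours. The distinct lists of size between $L/2$ and $3L/2$ are the clusters.
3. In each cluster fix a member $k_0$. For each member $k$, find $l\ne k,k_0$ that shares only this cluster with $k$ and only this cluster with $k_0$. Give $k$ the sign of $g_{k_0l}g_{lk}$.
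4. Return the normalized signed sum of the signals in each cluster.

For integer coefficients, the *exact variant* replaces Step 4. For each member $k$ of cluster $j$, it finds $l,m$ such that any two of $k,l,m$ share only that cluster. It sets $x_k(j)^2=[g_{kl}][g_{km}]/[g_{lm}]$, where brackets denote the nearest integer, and takes the sign from Step 3. It returns $YX^+$, where $X^+$ is the pseudoinverse. Both versions are analyzed in Sect. 5.

## 3 Data Generating Process

Our hard laws are mixtures. One component makes two dictionaries indistinguishable. The other exactly cancels the correlations that the first creates between pairs of columns.

Let $P$ be a finitely supported law for one column, under which the support is uniform. The *label* of a column is its support; in Sect. 7.1 it also includes the position of the spike. Put $\Pi f=f-E_P[f\mid\text{label}]$.

A symmetric kernel $H(x,x')$ is *centered* if $\Pi H(x,\cdot)=H(x,\cdot)$ for every $x$. Let $\|H\|_{op}$ be its operator norm on $L^2(P)$, and set
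$$\|H\|_{row}=\max_x\|H(x,\cdot)\|_{L^2(P)},\qquad N(H)=\max\{\|H\|_\infty,\ \sqrt n\,\|H\|_{row},\ n\|H\|_{op}\}.$$
We always have $\|H\|_{op}\le\|H\|_{row}$. A positive semidefinite kernel $H=\sum_i f_i\otimes f_i$ satisfies
$$\|H\|_{op}=\max_{\|v\|=1}\Big\|\sum_i v_if_i\Big\|^2,\qquad \|H\|_{row}^2\le\|H\|_{op}\max_xH(x,x).\tag{3}$$

**Lemma 1** *If $H$ is centered and $N(H)\le1/64$, there are random columns $x_1,\dots,x_n$ with mutually independent labels such that every pair has density $1-H$ with respect to $P\otimes P$.*

*Proof* We draw the columns in order, guided by a function-valued martingale with $M_0=0$. Given $M_{k-1}$, define
$$q_k=1+\Pi M_{k-1},\qquad B_k=E[\Pi M_{k-1}\otimes\Pi M_{k-1}],\qquad A_k=H+B_k,$$
$$\varphi_k(x)=\frac{\mathbf 1\{|M_{k-1}(x)|\le1/8\}}{\mathbb P(|M_{k-1}(x)|\le1/8)}.$$
Draw $x_k$ with density $q_k$, and put
$$M_k(x)=M_{k-1}(x)-\varphi_k(x)\,\frac{A_k(x_k,x)}{q_k(x_k)}.$$
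The kernel $A_k$ is deterministic and centered, so the increment has conditional mean zero. We show by induction that the construction is valid and that
$$|M_k|\le\frac14,\qquad EM_k(x)^2\le\frac{k}{256n},\qquad E\langle f,M_k\rangle^2\le\frac{k\|f\|^2}{256n^2}.\tag{4}$$

Assume (4) for $k-1$. Then $q_k\ge1/2$, and Chebyshev's inequality gives $\varphi_k\le2$ and $E\varphi_k(x)^2\le2$. Also $B_k(x,x)\le4/256$ and $\|B_k\|_{op}\le1/(256n)$. By (3), $N(B_k)\le1/64$, so $N(A_k)\le1/32$.

The increment is therefore at most $1/8$ in magnitude. It vanishes where $|M_{k-1}|>1/8$, so $|M_k|\le1/4$. Its second moment at $x$ is at most
$$2\,E\varphi_k(x)^2\,\|A_k\|_{row}^2\le 1/(256n).$$
Its inner product with $f$ has second moment at most $2E\|A_k(\varphi_kf)\|^2\le\|f\|^2/(256n^2)$. Martingale increments are orthogonal, so (4) follows.

Since $E_P[q_k\mid\text{label}]=1$, each label is independent of the past. For $k<l$, the martingale property and $E\varphi_k=1$ give
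$$\frac{\mathbb P(x_k=z,\ x_l=x)}{P(z)P(x)}=\frac{E[\mathbf 1\{x_k=z\}\,q_{k+1}(x)]}{P(z)}=E[q_k(z)q_k(x)]-A_k(z,x)=1-H(z,x).\qquad\square$$

**Definition 1** A *planting* is a random density $q_\theta$ with $E_\theta q_\theta=1$ and $E_P[q_\theta\mid\text{label}]=1$. In the *planted experiment* we draw $\theta$, and then $n$ independent columns with density $q_\theta$. Its kernel is the centered kernel
$$K=E_\theta[q_\theta\otimes q_\theta]-1.$$

For two columns, $J$ denotes the intersection of their supports. Let $\|K\|_*$ be the maximum of $|K|$ over pairs with $|J|\le42$. Let $\mathcal O$ be the event that $|J|\le42$ for all pairs of columns of $X$.

**Proposition 1** *Suppose that $n\le r^4$, $p\le3/4$, $|K|\le r2^{|J|}$, and*
$$p\max\{\|K\|_*,\ \sqrt n\,\|K\|_{row},\ n\|K\|_{op}\}\le1/300.\tag{5}$$
*Then there is a law of $X$ with mutually independent labels and pairwise independent columns of law $P$, under which every event $\mathcal A$ has probability at least $p\,\mathbb P_{\rm planted}(\mathcal A\cap\mathcal O)$.*

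*Proof* Draw the labels independently. On $\mathcal O$, complete the columns as in the planted experiment. Otherwise complete them independently according to $P$. Each pair then has density $1+\pi K$, where $\pi$ is the probability of $\mathcal O$ given the two labels.

The kernel $\pi K$ is centered and vanishes when $|J|>42$. When $|J|\le42$, (2) gives $1-\pi\le n^2r^{-14}\le r^{-6}$. Using (2) again for $|J|>42$, we obtain $\|(1-\pi)K\|_{row}\le Cr^{-5}$.

Hence $H=\frac p{1-p}\pi K$ has $N(H)\le4/300+o(1)\le1/64$. Mix the law just constructed and the law from Lemma 1, with weights $p$ and $1-p$. Every pair has density $p(1+\pi K)+(1-p)(1-H)=1$. The labels have the same product law in both components. □

**Proposition 2** *Draw a random dictionary $D$, run a planted experiment that may depend on $D$, and let $D'$ be a function of $(D,\theta)$. Let $\mathcal E$ be an event such that:*

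*(i) on $\mathcal E$, we have $DX=D'X$ and $\mathrm{err}(D,D')\ge2\delta$;*

*(ii) the law of $(D,D',X)$ restricted to $\mathcal E$ is unchanged when $D$ and $D'$ are exchanged;*

*(iii) Proposition 1 applies, with the same $p$, to every $D$ that occurs on $\mathcal E$.*

*Then for every estimator there is such a $D$ for which the law from Proposition 1 gives*
$$\mathbb P(\mathrm{err}\ge\delta)\ge\tfrac p2\big(\mathbb P(\mathcal E)-r^{-6}\big).$$

*Proof* On $\mathcal E$ the input $(X,Y)$ is the same for $D$ and $D'$, and the output is at distance at least $\delta$ from one of them. The event $\mathcal O$ depends only on $X$, so (ii) also holds on $\mathcal E\cap\mathcal O$. Thus the output is far from $D$ on at least half of that event. Finally, $\mathbb P(\mathcal O^c)\le r^{-6}$. Apply Proposition 1 and average over $D$. □

## 4 Probabilistic Bounds

We want to flip a uniformly random set of coefficients without changing their sum. With values $\pm1$ this is impossible whenever the set has odd size, so we use $V=\{\pm1,\pm2\}$. We start with a standard estimate for Krawtchouk polynomials.

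**Lemma 2** *Draw $\ell\le42$ signs without replacement from a population of $N$ signs with mean $m$. Their product has mean $e_\ell$ satisfying $|e_\ell|\le C(|m|+N^{-1/2})^\ell$.*

*Proof* Multiplying the product by the population sum gives $Nm\,e_\ell=\ell e_{\ell-1}+(N-\ell)e_{\ell+1}$. For $N\ge100$, use induction from $e_0=1$ and $e_1=m$. For smaller $N$ the claim is trivial. □

For $\xi\in V^s$ put $\zeta=\operatorname{sgn}\xi$. For $a=1,2$, let $s_a$ be the number of entries of magnitude $a$, and let $\tau_a$ be the sum of their signs. Define
$$u(\xi)=\frac{|\tau_1|+|\tau_2|+\sqrt s}{s}.$$
Then $s^{-1/2}\le u\le2$. For uniform $\xi$ and bounded $\ell$, we have $Eu^{2\ell}\le Cs^{-\ell}$.

**Lemma 3** *For large $s$ there are a random pair $(\xi,\epsilon)\in V^s\times\{\pm1\}^s$ and an event, called success, whose joint law is invariant under permutations of the coordinates and has the following properties.*

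*(a) Each of $\xi$ and $\epsilon$ is uniform.*

*(b) Success has probability at least $1-Ce^{-cs}$ and implies $\sum_i\xi_i=\sum_i\epsilon_i\xi_i$. Restricted to success, $(\xi,\epsilon)$ and $(\epsilon\xi,\epsilon)$ have the same law.*

*(c) Put $\psi_T(\xi)=E[\epsilon_T\mid\xi]$. For $1\le|T|\le42$, the function $\psi_T$ is even, has mean zero given the magnitudes $|\xi|$, and satisfies $|\psi_T|\le Cu^{|T|}$. Moreover,*
$$\psi_{\{i\}}=\lambda_i\sum_{j\ne i,\ |\xi_j|=|\xi_i|}\zeta_i\zeta_j+O(u^2),\tag{6}$$
*where $\lambda_i\in[0,3/s]$ depends only on $|\xi|$.*

*Proof* **Step 1: a preliminary sign vector.** Draw $\xi$ uniformly and let $O=\{i:|\xi_i|=1\}$. Let $\mathcal G$ be the family of subsets of $[s]$ with size between $0.45s$ and $0.55s$. Put $\gamma_0=\mathbb P(O\notin\mathcal G)\le Ce^{-cs}$. Given $\xi$, draw $\epsilon^0\in\{\pm1\}^s$ with density
$$1+\frac1{1+\gamma_0}\Big(\mathbf 1\{O\in\mathcal G\}\,\epsilon^0_O-2^{-s}\sum_{O'\in\mathcal G}\epsilon^0_{O'}\Big)$$
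relative to the uniform law. The subtracted term has magnitude at most $\gamma_0$ unless $\epsilon^0\equiv1$, and in that case $\epsilon^0_O=1$. So the density lies in $[0,3]$.

Averaging over $O$ shows that $\epsilon^0$ is uniform. Given $\xi$, any 42 of its coordinates are uniform. If $O\in\mathcal G$, then $\epsilon^0_O=1$ except with conditional probability $Ce^{-cs}$. Let $b_a$ count the positions of magnitude $a$ where $\epsilon^0=-1$, so that $\epsilon_O^0=(-1)^{b_1}$.

**Step 2: the remaining parity.** Suppose that $O\in\mathcal G$. Independently of $\zeta$ and $\epsilon^0$, choose a uniform ordered list of $\lfloor s/20\rfloor$ disjoint triples, each with two positions in $O$ and one outside.

If $b_2$ is even, put $\omega=0$ and $\xi^*=\xi$. If $b_2$ is odd, take the first triple on which $\xi$ sums to zero. Its values are $\omega(1,1,-2)$ for some $\omega=\pm1$. Let $\xi^*$ be $\xi$ with this triple negated.

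Declare success if all of the following hold:

- $O\in\mathcal G$, $b_1$ is even, and $b_1,b_2\in[s/5,3s/10]$;
- the triple exists if it is needed;
- each value in $V$ occurs at least $s/5$ times in both $\xi$ and $\xi^*$.

On success, put $\epsilon=-1$ at exactly
$$\frac{b_1}2+\omega,\qquad\frac{b_1}2-\omega,\qquad\frac{b_2-\omega}2,\qquad\frac{b_2+\omega}2\tag{7}$$
uniformly chosen positions where $\xi$ equals $1,-1,2,-2$, respectively, and put $\epsilon=1$ elsewhere. The flipped entries sum to zero. On failure, put $\epsilon=\epsilon^0$.

**Step 3: symmetries.** The construction commutes with permutations and with $\xi\mapsto-\xi$, and it preserves $b_1,b_2$. Hence $(O,\epsilon)$ has the law of $(O,\epsilon^0)$. This proves (a) and the first two assertions of (c).

On success, the law of $(\xi,\epsilon)$ is determined by the law of the eight counts of the values of $(\xi_i,\epsilon_i)$. Fix $O$, $\epsilon^0$ and the triples. The map $\xi\mapsto\xi^*$ is an involution of the successful vectors, and it negates $\omega$. By (7), it exchanges the flipped counts of $v$ and $-v$ for each $v\in V$, and leaves the unflipped counts unchanged. The map $(\xi,\epsilon)\mapsto(\epsilon\xi,\epsilon)$ has the same effect on the counts. This proves the symmetry in (b).

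**Step 4: estimates.** Suppose that $O\in\mathcal G$ and $u\le1/100$, so that each value occurs at least $0.22s$ times. Given $\xi$ and the earlier triples, each triple sums to zero with probability at least $c$. Hoeffding's inequality controls $b_1,b_2$, since the density in Step 1 is at most 3. So failure has conditional probability at most $Ce^{-cs}$. The excluded $\xi$ have probability at most $Ce^{-cs}$, which completes (b).

For the same $\xi$, put $W_a=s_a-2b_a$. Given $\xi$, it has mean zero, and its $\ell$th absolute moment is $O(s^{\ell/2})$ for $\ell\le42$. On success, the average of $\epsilon$ over the positions with value $\pm a$ is
$$\frac{W_a\pm\tau_a+O(1)}{s_a\pm\tau_a}.$$
Taking expectations gives (6), with $\lambda_i=1/s_{|\xi_i|}$. Applying Lemma 2 in each of the four value classes gives
$$|\psi_T|\le C\,E\Big[\Big(u+\frac{|W_1|+|W_2|}s\Big)^{|T|}\,\Big|\,\xi\Big]+Ce^{-cs}\le Cu^{|T|}.$$
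If $O\in\mathcal G$ and $u>1/100$, both estimates are trivial. If $O\notin\mathcal G$, then $\psi_T=0$, and we take $\lambda_i=0$. □

## 5 Correlation Threshold

The threshold in Algorithm 1 works under either of two conditions.

(C1) $4\beta^2s^2\mu\le\alpha^2$.

(C2) Given its support, the entries of each column are mutually independent, and $40\beta^2s\mu\log n\le\alpha^2$.

**Proposition 3** *Consider an admissible model satisfying (C1) or (C2). Let $n\ge Cr\log r$ and $0<\eta<1$.*

*(i) With probability at least $1-\eta$, Algorithm 1 has $\mathrm{err}_2\le7(\beta/\alpha)\sqrt{r/(\eta n)}$.*

*(ii) If the coefficients are integers, $\alpha=1$ and $n\ge9\beta^2r^2/\eta$, then the exact variant has error zero with probability at least $1-\eta$.*

*Proof* We may assume $\eta\ge r/n$, since otherwise (i) is trivial and (ii) does not apply. We claim that, except with probability $1/n\le\eta/2$, the following hold for all $j$ and all $k\ne l$. Here $\mathcal C_j=\{k:j\in S_k\}$.

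(R1) $|g_{kl}-\langle x_k,x_l\rangle|\le\alpha^2/4$.

(R2) $0.99L\le|\mathcal C_j|\le1.01L$.

(R3) At most $L/100$ members of $\mathcal C_j$ have supports meeting $S_k\setminus\{j\}$.

(R4) At most $L/100$ supports meet both $S_k\setminus S_l$ and $S_l\setminus S_k$.

Under (C1), (R1) is deterministic. Under (C2), apply Hoeffding's inequality to the coordinates of $(D^TD-I)x_l$ in $S_k$, and then to their inner product with $x_k$. This bounds the difference in (R1) by $10\beta^2s\mu\log n$, except with probability $(2s+2)n^{-5}$. The counts in (R3) and (R4) have means at most $1+L/200$, and $L\ge C\log n$. So (M6), Chernoff's inequality and a union bound prove the claim.

By (R1), disjoint supports give no edge, and supports with exactly one common atom give an edge with the correct sign. Consider a pair $k,l$ in Step 2, with $J=S_k\cap S_l$. By (R2) and (R3), its list contains $\mathcal C_j$ for each $j\in J$. By (R4), at most $L/100$ of its common neighbours lie outside these sets.

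So the list is empty if $J=\emptyset$. By (R3), it equals $\mathcal C_j$ if $J=\{j\}$, and has size at least $1.97L$ if $|J|\ge2$. Conditions (R2) and (R3) supply a pair with $J=\{j\}$ for each $j$, and all the auxiliary indices in the later steps. Thus the algorithm finds $Z=\operatorname{sgn}X$, and the exact variant finds $X$, up to the order and signs of the rows.

Write $XZ^T=\Lambda+F$, where $\Lambda$ is the diagonal part. By (R2), $\Lambda_{jj}\ge\alpha L/2$. The matrix $F$ is the sum of the off-diagonal parts of the matrices $x_k\operatorname{sgn}(x_k)^T$. These are pairwise independent with mean zero, so (1) gives
$$E\|F\|_F^2\le\beta^2ns^2,\qquad E\|DF\|_F^2\le\tfrac32\beta^2ns^2.$$
Step 4 normalizes the columns of $D+DF\Lambda^{-1}$, which at most doubles their errors. Markov's inequality at level $\eta/2$ proves (i). In (ii) it gives $\|F\Lambda^{-1}\|_F<1$, so $X$ has rank $r$ and $YX^+=D$. □

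**Remark 1** If the columns are mutually independent, then $n\ge C\beta^2r\log r$ suffices in (ii), with failure probability $O(1/r)$. Indeed, consider independent positive semidefinite $r\times r$ matrices of norm at most $R$ whose means sum to at least $\lambda I$. Their sum is singular with probability at most $re^{-\lambda/R}$ (Tropp 2012, Theorem 1.1). Apply this to the matrices $x_kx_k^T$, with $R=\beta^2s$ and $\lambda=L$.

## 6 Proof of the Main Theorem

**Theorem 1** *Assume (M5), $s\ge C\log r$ and $Cs^2\log r\le d\le r$. Let $r^{-2}\le\eta\le1/4$ and $n\le crd/\eta$. For every estimator there is an admissible model on which*
$$\mathbb P\Big(\mathrm{err}_2\ge\frac1{2\sqrt d}\Big)>\eta.$$
*In this model $D$ has entries $\pm d^{-1/2}$ and $\mu\le\sqrt{8\log r/d}$. Given its support, each column of $X$ has independent entries uniform on $\{\pm1,\pm2\}$.*

**Corollary 1** *Let $s\ge C\log r$ and $r^{-2}\le\eta\le1/4$. Consider all admissible models, in any dimension $d\le r$, with non-zero coefficients in $\{\pm1,\pm2\}$ that satisfy (C2) with $\alpha=1$ and $\beta=2$. Let $\delta^*$ be the infimum of those $\delta$ for which some estimator has $\mathbb P(\mathrm{err}_2>\delta)\le\eta$ on all of them. Then*
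$$\delta^*\asymp\sqrt{\frac r{\eta n}}\quad\text{if } Crs^2\log^3r\le\eta n\le cr^2,\qquad\qquad\delta^*=0\quad\text{if }\eta n\ge Cr^2.$$
*Algorithm 1 attains the first rate.*

*Proof* The upper bounds are Proposition 3. For the lower bound, apply Theorem 1 with $d$ a large constant multiple of $\eta n/r$. Then $d\ge Cs^2\log^3r$ and $n\le r^4$, so (C2) holds. □

**Plan of the Proof** We choose a random row of $D$ and flip a random set of its signs. Lemma 3 provides coefficients that conceal this change. Each column remains uniform even when the row is known, and the random choice among $d$ rows dilutes the correlations between columns. We show that the kernel has operator norm $O(1/(rd))$, and then apply Proposition 2.

**Definition 2** Let $\Sigma\in\{\pm1\}^{d\times r}$ have rows $\sigma_1,\dots,\sigma_d$, and put $D=\Sigma/\sqrt d$. Call $\Sigma$ *regular* if $\mu\le\sqrt{8\log r/d}$ and $\|\Sigma\|\le C\sqrt r$.

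A regular matrix satisfies (M2). A uniform $\Sigma$ is regular with probability $1-o(1)$. The coherence bound follows from Hoeffding's inequality. For $d\le r$, the norm bound fails with probability at most $2e^{-cr}$ (Vershynin 2012, Theorem 5.39).

Let $P$ choose a uniform support $S$ and uniform values in $V^S$. Let $\theta=(t,\epsilon)$ be uniform on $[d]\times\{\pm1\}^r$. To draw a planted column, choose $S$ uniformly and draw $\xi$ from Lemma 3 given the restriction of $\epsilon$ to $S$. Put $x=\sigma_t\xi$ on $S$. By Bayes' rule and Lemma 3(a), its density is
$$q_\theta(x)=\sum_T\epsilon_T\,f_{t,T}(x),\qquad f_{t,T}(x)=\mathbf 1\{T\subseteq S\}\,\psi_T(\sigma_tx).$$
This is a planting. Its kernel is
$$K=\sum_{\ell\ge1}K_\ell,\qquad K_\ell=\frac1d\sum_t\sum_{|T|=\ell}f_{t,T}\otimes f_{t,T}.$$
Since $|\psi_T|\le1$, we have $|K|\le2^{|J|}$.

**Proposition 4** *If $\Sigma$ is regular, then $\|K_1\|_{op}\le C/(rd)$ and $\|K_2\|_{op}\le Cs^2/(r^2d)$.*

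*Proof* Fix $\ell\in\{1,2\}$ and a unit vector $(v_{t,T})$ indexed by $t\in[d]$ and $|T|=\ell$. By (3), we must bound the norm of $G=\sum v_{t,T}f_{t,T}$.

Generate $x$ from three independent uniform objects: an injection $\iota:[s]\to[r]$, magnitudes in $\{1,2\}^s$, and signs $z\in\{\pm1\}^s$. For $T\subseteq[s]$, expand
$$\psi_T(\xi)=\sum_{U\subseteq[s]}\gamma_{T,U}\,\zeta_U,$$
with coefficients that depend only on the magnitudes. Then
$$G=\sum_Uz_U\sum_{|T|=\ell}\gamma_{T,U}F_{T,U},\qquad F_{T,U}=\sum_tv_{t,\iota(T)}\prod_{i\in U}\sigma_t(\iota(i)).$$
By Parseval's identity in $z$ and Minkowski's inequality in $\iota$,
$$\|G\|^2\le E\sum_U\Big(\sum_T|\gamma_{T,U}|\,(E_\iota F_{T,U}^2)^{1/2}\Big)^2.\tag{8}$$

Suppose that some $j\in U$ lies outside $T$. Condition on all values of $\iota$ except $\iota(j)$, which is then uniform on $r-s+1$ atoms. The conditional mean of $F_{T,U}^2$ is at most
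$$\frac{\|\Sigma\|^2}{r-s+1}\sum_tv_{t,\iota(T)}^2.$$
Averaging over $\iota(T)$ gives $E_\iota F_{T,U}^2\le Cr^{-\ell}$.

If $U\subseteq T$, Lemma 3(c) gives $\gamma_{T,U}=0$ unless $U=T$ and $\ell=2$. In that case $\gamma_{T,T}=E[\epsilon_T\zeta_T\mid|\xi|]$. The symmetry in Lemma 3(b) lets us replace $\epsilon_T\zeta_T$ by $\zeta_T$ on success. Hence $|\gamma_{T,T}|\le2\,\mathbb P(\text{failure}\mid|\xi|)$. Since $F_{T,T}^2\le d$, these terms contribute at most $Cs^2de^{-cs}\le r^{-2}$. So (8) gives
$$\|G\|^2\le Cr^{-\ell}\,\Gamma_\ell+r^{-2},\qquad\Gamma_\ell=E\sum_U\Big(\sum_{|T|=\ell}|\gamma_{T,U}|\Big)^2.$$

By Cauchy–Schwarz and Lemma 3(c),
$$\Gamma_2\le s^2\sum_{|T|=2}E\psi_T^2\le Cs^2.$$
For $\Gamma_1$, split $\psi_{\{i\}}$ as in (6). In the main terms, each two-element set $U$ occurs at most twice, with coefficient at most $3/s$. They contribute $O(1)$. By Cauchy–Schwarz, the remainders contribute at most $Cs^2Eu^4=O(1)$. Thus $\Gamma_1\le C$. Dividing the bounds on $\|G\|^2$ by $d$ proves the proposition. □

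**Proposition 5** *If $\Sigma$ is regular, then*
$$\|K\|_*\le\frac Cs,\qquad\|K\|_{op}\le\frac C{rd},\qquad\|K\|_{row}^2\le\frac C{rd}.$$

*Proof* Apply (1) to the signs of $x$ on each magnitude class. This gives, for every $x$,
$$\frac1d\sum_tu(\sigma_tx)^2\le\frac Cs.\tag{9}$$
Together with Lemma 3(c) and Cauchy–Schwarz, (9) proves the bound on $\|K\|_*$. It also gives $K_1(x,x)\le C$ and $K_2(x,x)\le Cs$. By (3), Proposition 4 and (M5), both $K_1$ and $K_2$ satisfy the other two bounds.

It remains to treat $K'=\sum_{\ell\ge3}K_\ell$. Fix $t$ and a unit vector $(v_T)_{|T|\ge3}$. The function $\sum v_Tf_{t,T}$ is a conditional expectation of $\sum_{T\subseteq S}v_T\epsilon_T$. Its squared norm is therefore at most
$$E\sum_{T\subseteq S}v_T^2\le(s/r)^3\le r^{-2}.$$
By (3) and averaging over $t$, we have $\|K'\|_{op}\le r^{-2}$.

Now fix $x$ and condition on the support of $x'$. The mean square of $K'(x,x')$ is zero if $|J|\le2$, and is always at most $4^{|J|}$. If $3\le|J|\le5$, it is at most $Cs^{-3}$, because $|f_{t,T}(x)|\le1$ and $E\psi_T^2\le Cs^{-|T|}$. By (2),
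$$\|K'\|_{row}^2\le Cs^{-3}(s^2/r)^3+C(s^2/r)^6\le Cr^{-2}.$$
Since $d\le r$, the proof is complete. □

*Proof of Theorem 1* Put $p=3\eta$. We have $n\le r^4$, and by Proposition 5, condition (5) holds for every regular $\Sigma$ when $c$ is small. The resulting models are admissible.

Draw $\Sigma$ uniformly and run the planted experiment, drawing each column together with its success indicator. Obtain $\Sigma'$ by replacing $\sigma_t$ with $\epsilon\sigma_t$, and put $D'=\Sigma'/\sqrt d$. Let $\mathcal E$ be the event that $\Sigma$ and $\Sigma'$ are regular, that $\epsilon$ has at least $r/4$ negative entries, and that every column succeeds. Since $ne^{-cs}=o(1)$, we have $\mathbb P(\mathcal E)=1-o(1)$.

On $\mathcal E$, Lemma 3(b) gives $DX=D'X$. Given $t$, $\epsilon$ and the supports, the probability of obtaining $(\Sigma,X)$ with every column successful is proportional to
$$\prod_k\mathbb P\big(\xi=\sigma_tx_k,\ \text{success}\ \big|\ \epsilon|_{S_k}\big).$$
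By Lemma 3(b), this is unchanged when $\sigma_t$ is replaced with $\epsilon\sigma_t$. So condition (ii) of Proposition 2 holds.

On $\mathcal E$, each atom with $\epsilon_i=-1$ is at distance at least $2/\sqrt d$ from every signed atom of $D'$. Hence $\mathrm{err}_2(D,D')\ge1/\sqrt d$. Proposition 2 gives an error of at least $1/(2\sqrt d)$ with probability at least $(3/2-o(1))\eta>\eta$. □

## 7 Further Constructions

### 7.1 Square Dictionaries and Spiked Signals

A *spiked column* has a uniform support, the value $\beta$ at a uniform position $z$ of that support, and independent uniform values $\pm\alpha$ on the rest. This is the process of Au-Yeung and Zanotti without the cap on how often an atom carries the spike. They require $\beta^2-2\alpha\beta>2\alpha^2(s-2)$, which first holds when $\beta/\alpha$ is about $\sqrt{2s}$.

**Theorem 2** *Assume (M5). Let $h=\beta/\alpha$ be an integer with $1\le h\le s-1$ and $s-1-h$ even, and put $\lambda=1+h^2/s$. Let $r^{-2}\le\eta\le c$ and $n\le cr^2/(\lambda^4\eta)$. There is one law of $X$, with pairwise independent spiked columns and mutually independent labels $(S,z)$, under which every estimator has*
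$$\mathbb P(\mathrm{err}_2\ge r^{-1/2})>\eta$$
*for some orthogonal $r\times r$ dictionary.*

*Proof* Let $\theta=w$ be uniform on $\{\pm1\}^r$. Given the label, draw a spiked column conditioned on $\langle w,x\rangle=0$. The signs $w_zw_ix_i/\alpha$, for $i\in S\setminus\{z\}$, are then uniform with sum $-h$. Their moments satisfy $e_\ell^2\le C(\lambda/s)^\ell$ for $\ell\le4$, by Lemma 2.

Expanding the density in $w$ gives
$$K=\sum_{T\ne\emptyset,\ |T|\text{ even}}f_T\otimes f_T,\qquad f_T(x)=\mathbf 1\{T\subseteq S\}\,e_{|T\setminus\{z\}|}\operatorname{sgn}(x)_{T\setminus\{z\}}.$$
Distinct even sets $T$ have distinct sets $T\setminus\{z\}$, so the $f_T$ are orthogonal. For $|T|=\ell\in\{2,4\}$, separating the cases $z\in T$ and $z\notin T$ gives
$$\|f_T\|^2\le C(\lambda/r)^\ell,\qquad\sum_{|T|=\ell}f_T(x)^2\le C\lambda^\ell.$$
For $\ell\ge6$, the same quantities are at most $(s/r)^\ell$ and $s^\ell$. As $\lambda\le s$, we obtain
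$$\|K\|_{op}\le C\lambda^2/r^2,\qquad\|K\|_{row}^2\le C\lambda^4/r^2,\qquad|K|\le2^{|J|}.$$
So (5) holds with $p=3\eta$.

Let $D$ be a uniform orthogonal matrix, independent of $(w,X)$, and put $D'=D(I-2ww^T/r)$. Given $(w,X)$, the pair $(D,D')$ is exchangeable. Also $DX=D'X$ and $\mathrm{err}_2(D,D')=2/\sqrt r$. Apply Proposition 2. □

**Remark 2** The restriction $h\le s-1$ is necessary for a bound that holds with $X$ given. If $h>s-1$ and every atom has carried a spike, then $X$ contains a strictly diagonally dominant $r\times r$ submatrix. So $D=YX^+$ with probability at least $1-re^{-n/r}$.

### 7.2 Overcomplete Dictionaries with One Badly Estimated Atom

Small changes in many atoms can conceal a large change in one.

**Theorem 3** *Assume (M5), $s\ge C\log r$, $Cs^2\log r\le d\le r$ and $rs^2\le n\le r^4$. For every estimator there is an admissible model, with non-zero coefficients in $\{\pm1,\pm2\}$, on which*
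$$\mathbb P\big(\mathrm{err}_\infty\ge1/5\big)\ge\frac{cr}{s^2n}.$$

*Proof* Fix unit vectors $b_1,\dots,b_r\in\mathbb R^{d-1}$ with coherence at most $1/(8s)$; normalized random sign vectors provide them. Put $h=\lfloor s/2\rfloor$, $\rho_1=h/(2s)$, and $\rho_i=1/(2s)$ for $i>1$. For uniform $\sigma\in\{\pm1\}^r$, let
$$a_i=\Big(\sqrt{1-\rho_i^2}\;b_i,\ \sigma_i\rho_i\Big).$$
The coherence is at most $1/(4s)$. Let $\epsilon$ be uniform subject to $\epsilon_1=-1$, and obtain $D'$ by replacing $\sigma$ with $\epsilon\sigma$. The first atom shows that $\mathrm{err}_\infty(D,D')\ge2\rho_1\ge2/5$.

Define a law $Q_\epsilon$ for a column with uniform support $S$. If $1\notin S$, put $x=\sigma\xi$, with $\xi$ drawn from Lemma 3 given $\epsilon|_S$. If $1\in S$, choose $x\in V^S$ uniformly among the solutions of $Dx=D'x$, that is, of
$$h\sigma_1x_1+\sum_{i\in S\setminus\{1\},\ \epsilon_i=-1}\sigma_ix_i=0.\tag{10}$$
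If there is no solution, choose $x$ uniformly and declare failure. Sums of $j\ge2$ elements of $V$ cover all integers in $[-2j,2j]$. So (10) is solvable when its sum has at least $s/4$ terms, and failure has probability at most $Ce^{-cs}$.

Let $\bar Q=E_\epsilon Q_\epsilon$. It has uniform values when $1\notin S$, and there we put $P=\bar Q$. When $1\in S$, we restore (M3) and (M4) as follows.

Identify $V$ with $\mathbb F_4$, and take $R=4^j$ with $3s<R\le12s$. Choose pairwise linearly independent vectors $v_i\in\mathbb F_4^j$ for $i\in S$. Draw $x$ from $\bar Q$ given $S$, and add $\langle w,v_i\rangle$ to $x_i$ in $\mathbb F_4$, with $w$ uniform on $\mathbb F_4^j$. Under the resulting law $P$, the entries are uniform and pairwise independent. Since $w=0$ has probability $1/R$, the density $\bar q=d\bar Q/dP$ is at most $R$.

With probability $1/R$, plant the density $q_\epsilon=dQ_\epsilon/dP$. Otherwise plant $(R-\bar q)/(R-1)$. This is a planting, with kernel
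$$K=\frac{(\bar q-1)\otimes(\bar q-1)}{R-1}+\frac1R\sum_{\emptyset\ne T\subseteq[r]\setminus\{1\}}f_T\otimes f_T,\qquad f_T=E_\epsilon[\epsilon_Tq_\epsilon].$$
Here $|f_T|\le R$, and $f_T$ vanishes unless $T\subseteq S$. Also $\bar q=1$ unless $1\in S$. Hence $|K|\le R2^{|J|}$, and $K=0$ when $J=\emptyset$. By (2), $\|K\|_{row}^2\le Cs^4/r$.

For the operator norm, first note that $\|\bar q-1\|^2\le(R-1)s/r$. For a unit vector $(\nu_T)$, Cauchy–Schwarz gives
$$\Big(\sum_T\nu_Tf_T\Big)^2\le\bar q\;E_\epsilon\Big[q_\epsilon\Big(\sum_{T\subseteq S}\nu_T\epsilon_T\Big)^2\Big].$$
The right side has mean at most $Rs/r$ under $P$. So $\|K\|_{op}\le2s/r$ by (3).

Since $n\ge rs^2$, condition (5) holds with $p=cr/(sn)$. Let $\mathcal E$ be the event that $q_\epsilon$ was planted and no column failed. It has probability $(1-o(1))/R$. Lemma 3(b) and the symmetry of (10) give conditions (i) and (ii) of Proposition 2. The error is therefore at least $1/5$ with probability at least $p/(3R)$. □

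### 7.3 Comparison with the Existing Guarantee

Theorem 1 of Au-Yeung and Zanotti states that, under (M1)–(M6), order $r^2\log r$ signals give every atom to within $0.02$ with failure probability $O(r^{-2})$. At that sample size, Theorem 3 forces a worst-case failure probability of order at least
$$\frac1{rs^2\log r}\ge\frac1{r^{5/3}\log r}.$$
So the statement fails in that generality, for every estimator. An estimator may discard signals, so Theorem 3 also shows that the stated confidence requires $n\ge cr^3/s^2$. Their proof applies a concentration theorem for independent vectors to columns that (M3) makes only pairwise independent. Our examples say nothing against a version with mutually independent columns.

**Remark 3** When $X$ is given and $n\ge Cr^2\log r$, the estimator $YX^+$ satisfies, on every admissible model and for $0<\delta\le1$,
$$\mathbb P(\mathrm{err}_\infty>\delta)\le C(\beta/\alpha)^4\,\frac{rs^2}{\delta^2n}.$$
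So for such estimators and sample sizes, Theorem 3 is sharp up to a factor of order $s^4$.

To prove this, let $\Pi_0$ project onto $\ker X^T$, so that $D-YX^+=D\Pi_0$. Use the notation of Sect. 5. Except with probability $1/n$, (R2) holds and any two atoms share at most $2ns^2/r^2$ signals. The identity $\Pi_0(\Lambda+F)=0$ then bounds each column norm of $\Pi_0$ by $4(\beta/\alpha)s/\sqrt r$.

Next put $\bar\Lambda=E\Lambda\succeq\alpha LI$. Then $D\Pi_0=-D\bar\Lambda^{-1}(ZX^T-\bar\Lambda)\Pi_0$. Pairwise independence and (1) give $E\|D\Pi_0\|_F^2\le\frac32(\beta/\alpha)^2r^2/n$. Since $D\Pi_0=(D\Pi_0)\Pi_0$, Markov's inequality finishes the proof.

## 8 Conclusion

For the pairwise independent models of Corollary 1, one round of cluster averaging is minimax optimal, up to a constant, between $Crs^2\log^3r$ and $cr^2$ signals at constant confidence. No refinement improves its worst-case rate in that range. A constant multiple of $r^2$ signals then gives exact recovery. Our arguments do not determine the minimax error below that range, extend the upper bound to (M2) alone, or close the factor $s^4$ in Remark 3.
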